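\documentclass[letterpaper,onecolumn,11pt]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\hitP}{\mathbb{P}_{\mathrm{hit}}}
\newcommand{\optP}{\mathbb{P}_{\mathrm{opt}}}
\newcommand{\indP}{\mathbb{P}_{\mathrm{ind}}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calT}{\mathcal{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{rem}[theorem]{Remark}
\newenvironment{remark}{\begin{rem}\rm}{\end{rem}}

\begin{document}

\title{When Does Content Coding Improve Geographic Caching?\\
Exact Thresholds for Independent Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when coding can raise the hit probability of geographic caching
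above that of the best uncoded randomized placement. Base stations fill their
caches according to a common distribution, independently of each other and of
the network geometry. They may store {\em arbitrary functions} of a library of
equal-size contents. A request is a hit if the content can be recovered exactly
from the covering stations.
For the Boolean model with mean coverage $\mu$, the answer is governed by the
extinction probability $\eta$ of a branching process with Poisson($\mu$)
offspring. If no optimal uncoded caching probability lies strictly between
$\eta$ and $1$, then no code does better. If one does, a simple linear code
does better once the library and the caches are scaled up by a large enough
common factor. In particular, coding helps for some library if and only if
$\mu>1$.
For a log-concave coverage distribution $\{p_n\}$ with $p_1>0$, coding helps
for some library if and only if $2p_2>p_1$. In the noiseless Poisson
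Signal-to-Interference-Ratio model, the same inequality determines the
supremum of the thresholds at which coding can help.
For every coverage distribution with finite mean, the gain is at most a factor
$e/(e-1)$, and this constant is sharp.
\end{abstract}

\begin{IEEEkeywords}
Cellular caching, Network coding, Hit probability, Coverage model,
Entropy inequalities, Stochastic geometry.
\end{IEEEkeywords}

\section{Introduction}
\label{s.intro}

Much of the traffic in cellular networks consists of repeated requests for the
same contents. Storing these contents at Base Stations (BSs) spares the
backhaul and shortens delays. Since cells overlap, a user can often read
several caches, and the operator gains by making them complement each other.

Two methods do this without knowing the positions of the stations. One is
{\em randomization}: every BS draws its own set of whole
contents~\cite{BG15}. The other is {\em coding}: every BS stores its own linear
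combinations of the chunks of a content~\cite{ABG17}, or of different
contents~\cite{EB17}. Elias and B{\l}aszczyszyn~\cite{EB17} optimized a family
of coded policies, found numerically that it outperforms randomization when the
coverage is high enough, and pointed out that the two classes are hard to
compare. Such comparisons cannot tell whether coding is useless at lower
coverage or whether a better code has been overlooked. Deciding this requires a
bound valid for all codes.

In this work we prove such bounds, and match them, for stations that choose
their encoders from a common distribution, independently of each other and of
the geometry. The encoders may be nonlinear and may split and mix contents in
any way. Recovery must be exact. Let $p_n$ be the probability that the typical
user is covered by $n$ stations. We say that coding {\em helps} if some such
policy beats the optimal uncoded independent (IND) policy of~\cite{BG15}.
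\begin{itemize}
\item Our main result, Theorem~\ref{t.Boolean}, treats the Boolean model with
any mean coverage $\mu$ and any popularity distribution. Let $\eta$ be the
smallest root of $\eta=e^{-\mu(1-\eta)}$. Coding does not help unless IND
caches some content with a probability in $(\eta,1)$. If it does, then coding
helps in all sufficiently large scaled copies of the library and the caches.
\item For every log-concave coverage distribution with $p_1>0$, coding helps
for some library if and only if $2p_2>p_1$. It then helps for every Zipf
library with a given exponent, provided the caches are large and hold a
fraction of the library bounded away from one (Theorem~\ref{t.general}).
\item In the noiseless Poisson Signal-to-Interference-Ratio (SIR) model, the
supremum of the SIR thresholds at which coding can help equals the supremum of
those at which $2p_2>p_1$ (Theorem~\ref{t.SIR}).
\item For every coverage distribution with finite mean, IND achieves at least
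the fraction $1-1/e$ of the hit probability of any code, and the constant is
sharp (Theorem~\ref{t.gain}).
\end{itemize}
The code that attains the thresholds mixes {\em different} contents, as
proposed in~\cite{EB17}. This is unavoidable: in the Boolean model with
$1<\mu\le1.4$, coding can help, but coding each content separately never does
(Remark~\ref{r.separate}).

\subsection*{Related Work}
B{\l}aszczyszyn and Giovanidis~\cite{BG15} introduced and optimized IND.
Altman et al.~\cite{AAG13} studied the coding of a single file over caches in
the plane. Avrachenkov et al.~\cite{ABG17} optimized the deterministic
allocation of coded chunks among many files, and its randomized version for
one-chunk files. Further coded placements are optimized
in~\cite{Femto,BGL15,XT17}. These works, like~\cite{EB17}, fix the form of the
code in advance. We know of no earlier converse over arbitrary codes for the
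hit probability of~\cite{BG15,EB17}. Placements that use the positions of the
stations, as in~\cite{Femto,MMA20}, are outside our model.

The closest converse is the one for priority encoding transmission, by Albanese
et al.~\cite{PET}, and for symmetric multilevel diversity coding, by Yeung and
Zhang~\cite{YZ99}. If content $j$ must be recoverable from {\em every} set of
$n_j$ stations with memory $L$ each, then $\sum_j1/n_j\le L$. Our
Proposition~\ref{p.Kraft} is a version of this inequality for contents that are
recovered only with some probability. We take from that literature the idea of
applying Han's inequality~\cite{Han} after conditioning on decoded contents;
here the conditioning set is random.

It is known from the intermediate performance of rateless
codes~\cite{Growth,Sanghavi} that adding coded symbols to uncoded ones can
improve partial recovery. Recent work on random access in DNA
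storage~\cite{HBY26,BEG26} gives lower bounds in that setting, for symmetric
ensembles of linear codes read one symbol at a time. Our code belongs to this
circle of ideas, and also uses syndrome coding with side
information~\cite{Wyner}. For the SIR model we use its connection with the
Poisson--Dirichlet process~\cite{KB14} and a decomposition due to Pitman and
Yor~\cite{PY97}.

Section~\ref{s.model} defines the model. Section~\ref{s.problem} gives the
bounds and the code for a general coverage distribution.
Section~\ref{s.thresholds} derives the thresholds of the Boolean and SIR
models, and Section~\ref{s.conclusion} concludes.

\section{Caching with Arbitrary Codes Model}
\label{s.model}

\subsection{Network Coverage Distribution}
Let $N$ be the number of stations covering the typical user, and put
$$p_n:=\Pr\{N=n\},\qquad G(u):=\sum_{n\ge0}p_nu^n.$$
We assume throughout that $0<\Ex[N]<\infty$. The distribution is
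{\em log-concave} if its support is an interval of integers and
$p_n^2\ge p_{n-1}p_{n+1}$ for all $n\ge1$. The Poisson, binomial and geometric
distributions are examples.

\subsubsection{Boolean Model}
The stations form a Poisson process and have independent, identically
distributed (i.i.d.) cells. Then $N$ is Poisson. We write $\mu$ for its mean,
so that $p_n=e^{-\mu}\mu^n/n!$.

\subsubsection{SIR Model}
\label{sss.SIR}
The stations form a homogeneous Poisson process in the plane, the path-loss
exponent is $\beta>2$, and there is no noise. Shadowing variables are i.i.d.,
with a finite positive moment of order $\alpha:=2/\beta$. Up to a constant
factor, the received powers in decreasing order are $S_i=\Gamma_i^{-1/\alpha}$,
where $\Gamma_1<\Gamma_2<\cdots$ are the points of a unit-rate Poisson process
on $(0,\infty)$; cf.~\cite{KB14}. Station $i$ covers the user at threshold
$\tau>0$ if $S_i>\tau\sum_{l\ne i}S_l$. This implies $N\le\lceil1/\tau\rceil$.

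\subsection{Content Popularity Distribution}
There are $J$ contents. Content $j$ is requested with probability $a_j>0$,
independently of everything else. The Zipf distribution with exponent
$\gamma>0$ is $a_j=A^{-1}j^{-\gamma}$, where $A$ is the normalizing constant.
Each cache has $L$ blocks of the size of one content, with $1\le L<J$.

We call the pair $(\{a_j\},L)$ an {\em instance}. Its {\em $R$-fold scaling}
has caches of $RL$ blocks and, in place of each content $j$, has $R$ different
contents of popularity $a_j/R$.

\subsection{Content Placement and Recovery Using Arbitrary Codes}
The contents $W_1,\ldots,W_J$ are independent and uniform on a finite field
$\F$. The field may be arbitrarily large, so a content can be regarded as a
long vector of chunks.

A {\em policy} is a probability distribution on the set of all maps
$\varphi:\F^J\to\F^L$. The stations draw encoders
$\varphi_1,\varphi_2,\ldots$ from this distribution, independently of each
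other, of the contents and of the network. Station $i$ stores
$X_i:=\varphi_i(W_1,\ldots,W_J)$. Users know the encoders of the stations that
cover them.

Write $[n]:=\{1,\ldots,n\}$, $X_I:=(X_i)_{i\in I}$ and $W_S:=(W_j)_{j\in S}$.
For given encoders, the set of contents recoverable from a set $I$ of stations
is
$$D(I):=\{j: W_j\text{ is a function of }X_I\}.$$
This set is increasing in $I$ and depends only on $(\varphi_i)_{i\in I}$. With
$f_j(n):=\Pr\{j\in D([n])\}$, the {\em hit probability} of the policy is
\begin{equation}\label{e.hit}
\hitP=\sum_{j=1}^Ja_j\sum_{n\ge1}p_nf_j(n).
\end{equation}

\section{Hit Probability Optimization Problem}
\label{s.problem}

Let $\optP$ be the supremum of~\eqref{e.hit} over all fields and all policies.
We compare it with the best value attainable without coding.

Any $b_1,\ldots,b_J\in[0,1]$ with $\sum_jb_j\le L$ are the inclusion
probabilities of some random set of at most $L$ contents~\cite[Fact~1]{BG15}.
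Storing such a set gives $f_j(n)=1-(1-b_j)^n$. The hit probability of IND is
therefore
\begin{equation}\label{e.ind}
\indP:=\max\Bigl\{\sum_ja_j\bigl(1-G(1-b_j)\bigr):
b_j\in[0,1],\ \sum_jb_j\le L\Bigr\}.
\end{equation}
If $\Pr\{N\ge2\}>0$, the objective is strictly concave. Its unique maximizer
$\{b_j^*\}$ is then characterized by $\sum_jb_j^*=L$ and the existence of
$\theta>0$ such that, for all $j$,
\begin{equation}\label{e.KKT}
b_j^*\text{ maximizes }\ a_j\bigl(1-G(1-b)\bigr)-\theta b\ \text{ over }b\in[0,1];
\end{equation}
cf.~\cite[Theorem~1]{BG15}. Clearly $\optP\ge\indP$. Coding {\em helps} in an
instance if $\optP>\indP$.

\begin{remark}
The policies of~\cite{ABG17,EB17} assume linear combinations in general
position. Drawing the coefficients independently at each station realizes them
in our model, with an error that vanishes as $|\F|\to\infty$. Their hit
probabilities are thus at most $\optP$. Allowing the encoders to be i.i.d.\
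only conditionally on some common randomness, itself independent of the network
and the contents, does not change $\optP$.
\end{remark}

\subsection{Properties of Arbitrary Caching Policies}
Entropies are computed for fixed encoders and in base $|\F|$. Thus $H(W_j)=1$
and $H(X_i)\le L$. Expectations are taken over the encoders. For $n\ge2$ define
$$\calR_n:=\bigcap_{i=1}^nD([n]\setminus\{i\}),\qquad
g_j(n):=\Pr\{j\in\calR_n\}.$$
The set $\calR_n$ consists of the contents that remain recoverable when any one
of $n$ stations is removed.

\begin{lemma}\label{l.entropy}
Fix a set $M$ of contents and put $D_M(I):=D(I)\setminus M$. If $I$ is the
disjoint union of $I_1,\ldots,I_l$, then
\begin{equation}\label{e.groups}
H(X_I|W_M)-\Bigl|\bigcup_{i=1}^lD_M(I_i)\Bigr|
\le\sum_{i=1}^l\Bigl(H(X_{I_i}|W_M)-|D_M(I_i)|\Bigr).
\end{equation}
Moreover, $h(n):=\Ex[H(X_{[n]}|W_M)]$ satisfies, for $n\ge1$,
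\begin{align}
h(n)&\ge\sum_{j\notin M}f_j(n),\label{e.cut}\\
(n+1)h(n)-nh(n+1)&\ge\sum_{j\notin M}g_j(n+1).\label{e.Han}
\end{align}
\end{lemma}

\begin{IEEEproof}
If $S\subset D_M(I)$, then $W_S$ is a function of $X_I$ and is independent of
$W_M$. Hence
\begin{equation}\label{e.split}
H(X_I|W_M)=|S|+H(X_I|W_{M\cup S}).
\end{equation}
Taking $S=D_M([n])$ gives~\eqref{e.cut}. For $S=\bigcup_iD_M(I_i)$ we have
$$H(X_I|W_{M\cup S})\le\sum_iH(X_{I_i}|W_{M\cup D_M(I_i)}),$$
and applying~\eqref{e.split} to every term gives~\eqref{e.groups}.

Finally, let $S=\calR_{n+1}\setminus M$. Han's inequality~\cite{Han} states
that
$$\sum_{i=1}^{n+1}H(X_{[n+1]\setminus\{i\}}|W_{M\cup S})
\ge nH(X_{[n+1]}|W_{M\cup S}).$$
By~\eqref{e.split}, dropping $W_S$ from the conditioning adds $(n+1)|S|$ to the
left side and $n|S|$ to the right side. Taking expectations
gives~\eqref{e.Han}.
\end{IEEEproof}

\begin{lemma}\label{l.robust}
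Put $y_j:=1-f_j(1)$. For $n\ge1$,
\begin{align}
g_j(n+1)&\ge(n+1)f_j(n)-nf_j(n+1),\label{e.g1}\\
g_j(n+1)&\ge1-y_j^{n+1}-(n+1)(1-y_j)\bigl(1-f_j(n)\bigr).\label{e.g2}
\end{align}
\end{lemma}

\begin{IEEEproof}
If $j\in D([n+1])\setminus\calR_{n+1}$, then removing some station $i$ makes
$j$ unrecoverable. For a given $i$ this has probability $f_j(n+1)-f_j(n)$. The
union bound gives~\eqref{e.g1}.

With probability $1-y_j^{n+1}$, some station $i\in[n+1]$ has $j\in D(\{i\})$.
If in addition $j\notin\calR_{n+1}$, then necessarily
$j\notin D([n+1]\setminus\{i\})$. For a given $i$, the events $j\in D(\{i\})$
and $j\notin D([n+1]\setminus\{i\})$ are independent, with probabilities
$1-y_j$ and $1-f_j(n)$. The union bound gives~\eqref{e.g2}.
\end{IEEEproof}

Although a code may mix all the contents, its memory can be divided among them.
Define
\begin{equation}\label{e.cost}
c_j:=\sum_{n\ge1}\frac{g_j(n+1)}{n(n+1)}\in[0,1].
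\end{equation}
Since the sets $\calR_n$ increase, $c_j=\Ex[1/(T_j-1)]$, where
$T_j:=\inf\{n\ge2:j\in\calR_n\}$.

\begin{proposition}\label{p.Kraft}
Every policy satisfies $\sum_jc_j\le L$, and $f_j(n)\le nc_j$ for all $j$ and
$n$.
\end{proposition}

\begin{IEEEproof}
Take $M=\emptyset$ in~\eqref{e.Han}, divide by $n(n+1)$ and sum over $n$. The
left sides $h(n)/n-h(n+1)/(n+1)$ telescope to at most $h(1)\le L$. In the same
way, \eqref{e.g1} gives
\begin{equation}\label{e.tail}
\sum_{m\ge n}\frac{g_j(m+1)}{m(m+1)}\ge\frac{f_j(n)}n,
\end{equation}
which implies the second claim.
\end{IEEEproof}

In particular, $\{c_j\}$ is feasible in~\eqref{e.ind}. This already bounds the
size of the coding gain.

\begin{theorem}\label{t.gain}
For every coverage distribution with finite positive mean and every instance,
$$\optP\le\frac e{e-1}\,\indP.$$
The constant cannot be lowered, even within the Boolean model.
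\end{theorem}

\begin{IEEEproof}
By Proposition~\ref{p.Kraft} and the usual randomized rounding estimate,
$$1-(1-c_j)^n\ge1-e^{-nc_j}\ge(1-e^{-1})\min(1,nc_j)\ge(1-e^{-1})f_j(n).$$
Multiply by $a_jp_n$ and sum.

For sharpness, take $J=nL$ equally popular contents and $\mu=(1+\varepsilon)n$.
Then $\indP=1-e^{-1-\varepsilon}$. Following~\cite{EB17}, split the library
into $L$ fixed groups of $n$ contents and let every station store a uniformly
random linear combination of each group. Letting $|\F|\to\infty$ gives
$\optP\ge\Pr\{N\ge n\}$. Now let $n\to\infty$ and then $\varepsilon\to0$.
\end{IEEEproof}

\subsection{A Coded Policy Improving on Independent Caching}
An uncoded copy is wasted whenever another covering station holds the same
content. The policy below replaces some uncoded copies by a smaller number of
linear combinations, which become decodable with the help of a second station.
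Users covered once lose, and users covered several times gain.

\begin{proposition}\label{p.code}
Suppose that $b\in(0,1)$ satisfies
\begin{equation}\label{e.criterion}
b\,G'(1-b)>p_1.
\end{equation}
Then there are $\delta>0$ and $R_0$, depending only on $b$ and $\{p_n\}$, such
that coding helps in every instance in which at least $R_0$ contents have
$|b_j^*-b|\le\delta$.
\end{proposition}

\begin{IEEEproof}
Condition~\eqref{e.criterion} forces $\Pr\{N\ge2\}>0$, so $\{b_j^*\}$ is well
defined. For $0<s_1\le s_2<1$ put
$$C(s_1,s_2):=s_1+(s_2-s_1)(1-s_1),\qquad
F(s_1,s_2):=1-G(1-s_2)-p_1(s_2-s_1).$$
Along the curve $s_1=b-\varepsilon$, $s_2=s_1+\varepsilon/(1-s_1)$ we have
$C=b$. At $\varepsilon=0$ we have $F=1-G(1-b)$ and
$$\frac{dF}{d\varepsilon}=\frac{bG'(1-b)-p_1}{1-b}>0.$$
Fix a small $\varepsilon>0$ and then decrease $s_2$ slightly. This gives
$s_1<s_2$ and a small $\delta>0$ such that
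\begin{equation}\label{e.margin}
C(s_1,s_2)<b-2\delta,\qquad F(s_1,s_2)>1-G(1-b-\delta).
\end{equation}

Let $S$ be a set of $R$ contents with $|b_j^*-b|\le\delta$. Take $|\F|>R$ and
fix distinct nonzero elements $\zeta_j\in\F$, $j\in S$. Each station draws,
uniformly at random, disjoint sets $U,V\subset S$ of sizes
$\lfloor s_1R\rfloor$ and $\lfloor(s_2-s_1)R\rfloor$. It stores the contents of
$U$ uncoded, together with the combinations
$$\sum_{j\in V}\zeta_j^{\,l}W_j,\qquad l=0,\ldots,m-1,\qquad
m:=\bigl\lfloor\bigl((s_2-s_1)(1-s_1)+\delta\bigr)R\bigr\rfloor.$$
By~\eqref{e.margin} this takes at most $(b-\delta)R\le\sum_{j\in S}b_j^*$
blocks. The remaining blocks therefore suffice to store every content
$j\notin S$ uncoded with its original probability $b_j^*$.

Let $U'$ be the uncoded set of a second station. If $|V\setminus U'|\le m$, a
user covered by both stations recovers all of $V$ by solving a Vandermonde
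system. As $R\to\infty$, the ratio $|V\setminus U'|/R$ converges in probability
to $(s_2-s_1)(1-s_1)$, so this event has probability tending to one. Hence, for
$j\in S$, we have $f_j(1)\ge s_1-o(1)$ and, for each fixed $n\ge2$,
$f_j(n)\ge1-(1-s_2)^n-o(1)$. It follows that
$$\sum_np_nf_j(n)\ge F(s_1,s_2)-o(1).$$
For $R=R_0$ large enough this exceeds $1-G(1-b_j^*)$, by~\eqref{e.margin}.
Every content of $S$ gains and no other content loses.
\end{IEEEproof}

\subsection{Optimality of Uncoded Caching}
For $b$ near $1$, condition~\eqref{e.criterion} compares $2p_2$ with $p_1$. We
now show that, for log-concave coverage, no code can help unless this one can.

\begin{theorem}\label{t.general}
\hfill
\begin{enumerate}
\item[(a)] If $p_{n+1}\le p_n/2$ for all $n\ge1$, then $\optP=\indP$ in every
instance.
\item[(b)] If $2p_2>p_1$, then for all $\gamma>0$ and $\varepsilon\in(0,1)$
there is $L_0$ such that coding helps in every Zipf instance with exponent
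$\gamma$ and $L_0\le L\le(1-\varepsilon)J$.
\end{enumerate}
In particular, if $\{p_n\}$ is log-concave and $p_1>0$, then coding helps in
some instance if and only if $2p_2>p_1$.
\end{theorem}

\begin{IEEEproof}
(a) Consider any policy. We show that uncoded caching with the probabilities
$c_j$ of~\eqref{e.cost} serves every content at least as well. Fix $j$ and drop
it from the notation. Put $y=1-f(1)$, $z=1-c$ and $\Delta=y-z$. By
Proposition~\ref{p.Kraft}, $0\le z\le y\le1$. The hypothesis implies $p_1>0$
and $p_n\le2^{1-n}p_1$. We must prove
\begin{equation}\label{e.goal}
\Sigma:=\sum_{n\ge2}\frac{p_n}{p_1}\bigl(f(n)-1+z^n\bigr)\le\Delta.
\end{equation}

Suppose first that $z\le2y/3$. Then $z\le2/3$ and $z\le2\Delta$. Using only
$f(n)\le1$,
$$\Sigma\le\sum_{n\ge2}2^{1-n}z^n=\frac{z^2}{2-z}\le\frac z2\le\Delta.$$

Suppose now that $z>2y/3$. Put $u_n:=(f(n)-1+y^n)/n$ and
$U_n:=u_1+\cdots+u_n$, so that $U_1=0$. Inequality~\eqref{e.g2} can be written
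as
$$\frac{g(m+1)}{m(m+1)}\ge\frac{1-y^m}m-\frac{1-y^{m+1}}{m+1}+(1-y)u_m.$$
Summing over $m<n$ and adding~\eqref{e.tail} gives
$c\ge1-y+(1-y)U_{n-1}+u_n$, that is, $U_n\le\Delta+yU_{n-1}$. By induction,
$$\sum_{m=2}^nu_m\le\sum_{m=2}^n\Delta y^{m-2},\qquad n\ge2.$$
The numbers $r_n:=np_n/p_1$ are non-increasing by hypothesis. Summation by
parts therefore gives
$$\Sigma=\sum_{n\ge2}r_n\Bigl(u_n-\frac{y^n-z^n}n\Bigr)
\le\sum_{n\ge2}r_n\Bigl(\Delta y^{n-2}-\frac{y^n-z^n}n\Bigr).$$
The terms on the right are nonnegative, so we may replace $r_n$ by its upper
bound $n2^{1-n}$. Summing the series,
$$\Sigma\le\Delta\Bigl(1+\frac{4-y}{(2-y)^2}-\frac4{(2-y)(2-z)}\Bigr).$$
The factor in parentheses is at most one exactly when $2y\le z(4-y)$. This
holds because $z>2y/3$ and $4-y\ge3$. Thus~\eqref{e.goal} is proved.

(b) We have $bG'(1-b)\ge p_1+(1-b)(2bp_2-p_1)$. Hence some
$b\in(1-\varepsilon,1)$ satisfies~\eqref{e.criterion}. Take $\delta$ and $R_0$
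from Proposition~\ref{p.code}, and reduce $\delta$ so that
$1-\varepsilon<b-\delta<b+\delta<1$.

Put $\iota(u):=(G'(1-u)/(A\theta))^{1/\gamma}$. This function is strictly
decreasing, because $p_2>0$. By~\eqref{e.KKT}, for $0<u<1$ we have $b_j^*\ge u$
if and only if $j\le\iota(u)$, and $b_j^*>0$ only if $j\le\iota(0)$. At least
$L$ contents have $b_j^*>0$, so $\iota(0)\ge L$. Since $L<(b-\delta)J$, not all
contents have $b_j^*\ge b-\delta$, so $\iota(b-\delta)<J$.

Consequently at least $\iota(b-\delta)-\iota(b+\delta)-1$ contents have
$|b_j^*-b|\le\delta$. The ratio $(\iota(b-\delta)-\iota(b+\delta))/\iota(0)$ is
positive and does not depend on $J$ or $L$. The number of such contents
therefore exceeds $R_0$ when $L$ is large.

For the last claim, note that log-concavity and $p_1>0$ give
$p_{n+1}\le(p_2/p_1)p_n$ for all $n\ge1$.
\end{IEEEproof}

\section{Thresholds in the Two Coverage Models}
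\label{s.thresholds}

\subsection{Hit Probability under the Boolean Model}
Let $\eta$ be the smallest root in $[0,1]$ of
$$\eta=e^{-\mu(1-\eta)}.$$
This is the extinction probability of a branching process with Poisson($\mu$)
offspring, and $\eta<1$ if and only if $\mu>1$. Theorem~\ref{t.general} shows
that $\mu=1$ is the critical mean coverage. The next theorem also identifies,
for every $\mu>1$ and up to scaling, the instances in which coding helps.

\begin{theorem}\label{t.Boolean}
Consider the Boolean model with any $\mu>0$, and any instance.
\begin{enumerate}
\item[(a)] If no $b_j^*$ lies in the open interval $(\eta,1)$, then
$\optP=\indP$ in this instance and in all its scalings.
\item[(b)] If some $b_j^*$ lies in $(\eta,1)$, then coding helps in the
$R$-fold scaling for all sufficiently large $R$.
\end{enumerate}
\end{theorem}

The proof of (a) bounds the contribution of each content in terms of just two
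numbers, its recovery probabilities from one and from two stations. We first
study the resulting function of two variables. Assume $\mu>1$ and put
\begin{equation}\label{e.k}
r_n:=\frac{np_n}{p_1}=\frac{\mu^{n-1}}{(n-1)!},\qquad
k(u):=\eta\sum_{n\ge3,\ n\text{ odd}}r_nu^{n-2}=\eta\,\frac{\cosh(\mu u)-1}u.
\end{equation}
For $w\ge0$ and $0\le z\le y\le1$ define
\begin{align*}
\Lambda(w)&:=\max_{0\le b\le1}\Bigl(w\sum_{n\ge1}r_n\frac{1-(1-b)^n}n-b\Bigr),\\
\Psi_w(y,z)&:=w(1-y)+w\sum_{n\ge2}r_n\frac{1-z^n}n
-\frac{(1-y)^2+1-z^2}2+\int_z^y(y-u)k(u)\,du.
\end{align*}
On the diagonal, $\Psi_w(z,z)$ is the expression maximized in $\Lambda(w)$,
evaluated at $b=1-z$.

\begin{lemma}\label{l.analytic}
Let $\mu>1$. Then $\eta\sum_{n\ge3}r_n\le1$. Moreover,
$\Psi_w(y,z)\le\Lambda(w)$ whenever $0\le w\le\eta$ and $0\le z\le y\le1$.
\end{lemma}

\begin{IEEEproof}
{\em Step 1: elementary estimates.} Put $q:=1-\eta$ and $x:=\mu\eta$. Then
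$e^{\mu q}=1/\eta$ and $\eta e^\mu=e^x$. The number $1/\mu=q/\ln(1/\eta)$ is
the logarithmic mean of $\eta$ and $1$, so it lies between their geometric and
arithmetic means. This gives
\begin{equation}\label{e.means}
x\le\sqrt\eta\le1/\mu\le1-q/2.
\end{equation}
Since $e^x\le1+x+x^2$ on $[0,1]$, we obtain
$\eta\sum_{n\ge3}r_n=e^x-\eta-x\le1$, which is the first claim.

On $[0,1]$ we also have $e^{x/2}\le1+x/2+0.15x^2$ and $e^{-x/2}\ge0.6$.
Together with $\eta\ge x^2$, these give
$$\sqrt{2k(1)}=e^{x/2}-\eta e^{-x/2}\le1+x/2-0.45x^2\le41/36.$$
Hence $k(1)\le2/3$. Direct substitution gives $k(q)=q/2$. By~\eqref{e.k}, $k$
is convex and $k(u)/u$ is increasing, so
\begin{equation}\label{e.kbounds}
k(u)\le u/2\ \text{ on }[0,q],\qquad k(u)\le2u/3\ \text{ on }[0,1].
\end{equation}
Define, by continuity at $u=0$,
$$B(u):=\sum_{n\ge2}r_nu^{n-2}=\frac{e^{\mu u}-1}u,\qquad
t(u):=\frac{k(u)}{uB(u)}=\frac x2\cdot\frac{1-e^{-\mu u}}{\mu u}.$$
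Note that $\eta B(q)=1$. The function $(1-e^{-u})/u$ is decreasing, and is at
most $1-u/3$ on $[0,1]$. With~\eqref{e.means} this gives
\begin{equation}\label{e.tbounds}
t(u)\le\frac12-\frac q4\quad\text{and}\quad t(u)\le\frac12-\frac u6,
\qquad0\le u\le1.
\end{equation}

{\em Step 2: the key inequality.} Put $\ell(y,z):=1-y+\int_z^yk(u)\,du$. We
claim that, for $0\le z\le y\le1$,
\begin{equation}\label{e.key}
w\le\min\{\eta,\ell(y,z)\}\quad\Longrightarrow\quad
w+(y-z)\,t(z)\le\frac1{B(z)}.
\end{equation}

Suppose first that $z\ge q$. The concave function $\ln(1-u)+\mu u$ vanishes at
$0$ and at $q$. Hence $(1-z)e^{\mu z}\le1$, which is equivalent to
$1-z\le1/B(z)$. By~\eqref{e.kbounds} and~\eqref{e.tbounds},
$$w+(y-z)t(z)\le1-z-(y-z)\Bigl(\frac12-\frac y3-\frac z6\Bigr)\le1-z,$$
as required.

Suppose now that $z<q$, and put $v:=q^2-z^2$ and $d:=y-q$. For odd $n\ge3$,
$$q^{n-2}-z^{n-2}\ge z^{n-3}(q-z),\qquad
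r_{n+1}(q^{n-1}-z^{n-1})\ge\frac{\mu r_n}n\cdot\frac{n-1}2z^{n-3}v
\ge r_nz^{n-3}\frac{\mu v}3.$$
Grouping each odd index $n$ with $n+1$, we get
$$1-\eta B(z)=\eta\sum_{n\ge3}r_n(q^{n-2}-z^{n-2})
\ge t(z)B(z)\Bigl(q-z+\frac{\mu v}3\Bigr).$$
After division by $B(z)$, we see that it suffices to prove
\begin{equation}\label{e.reduced}
w-\eta+t(z)\Bigl(d-\frac{\mu v}3\Bigr)\le0.
\end{equation}
This is clear if $d\le\mu v/3$, so assume $d>\mu v/3$. Using~\eqref{e.kbounds}
on $[z,q]$ and the convexity of $k$ on $[q,y]$,
$$w-\eta\le\ell(y,z)-\eta\le-d+\frac v4+d\Bigl(\frac q4+\frac{k(y)}2\Bigr).$$
By~\eqref{e.tbounds} and the inequality $\mu(1-q/2)\ge1$ from~\eqref{e.means},
$$t(z)\Bigl(d-\frac{\mu v}3\Bigr)\le d\Bigl(\frac12-\frac q4\Bigr)-\frac v6.$$
The left side of~\eqref{e.reduced} is therefore at most $v/12-d(1-k(y))/2$. It
remains to check that $d(1-k(y))\ge v/6$.

If $1-k(y)\ge1/(2\mu)$, this follows from $d>\mu v/3$. Otherwise,
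$$\frac{2y}3\ge k(y)>1-\frac1{2\mu}\ge\frac12+\frac q4.$$
Then $y>3/4+3q/8$, which forces $q<2/3$ and $d>3/4-5q/8>1/3$. Hence
$d(1-k(y))>1/9>q^2/6\ge v/6$. This proves~\eqref{e.key}.

{\em Step 3: the maximum lies on the diagonal.} We have
$$\partial_y\Psi_w=\ell(y,z)-w,\qquad
\partial_z\Psi_w=zB(z)\Bigl(\frac1{B(z)}-w-(y-z)t(z)\Bigr).$$
Let $\Psi^*(z):=\max_{y\in[z,1]}\Psi_w(y,z)$, a continuous function of $z$.

If $z\ge1-w$, then $\ell(y,z)\le1-z\le w$, because $k\le1$. So
$\partial_y\Psi_w\le0$, and $\Psi^*(z)=\Psi_w(z,z)\le\Lambda(w)$.

If $z<1-w$, then $\partial_y\Psi_w>0$ at $y=z$. A maximizer $y$ thus satisfies
$y>z$ and $\ell(y,z)\ge w$. By~\eqref{e.key}, $\partial_z\Psi_w\ge0$ at this
point. The same $y$ remains admissible when $z$ increases slightly, so the
lower right Dini derivative of $\Psi^*$ at $z$ is nonnegative. Consequently
$\Psi^*$ is non-decreasing on $[0,1-w]$, and
$\Psi^*(z)\le\Psi^*(1-w)\le\Lambda(w)$.
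\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{t.Boolean}]
By~\eqref{e.KKT}, in the $R$-fold scaling each of the $R$ contents that replace
content $j$ has optimal caching probability $b_j^*$.

(b) Condition~\eqref{e.criterion} reads $b>e^{-\mu(1-b)}$, which holds for
$\eta<b<1$. Apply Proposition~\ref{p.code} with $b=b_j^*$.

(a) It is enough to treat the instance itself. If $\mu\le1$, then
$p_{n+1}/p_n=\mu/(n+1)\le1/2$ for $n\ge1$, and Theorem~\ref{t.general}(a)
applies. Assume $\mu>1$.

{\em Step 1: Lagrangian form.} Put $w_j:=a_jp_1/\theta$ and $M:=\{j:b_j^*=1\}$.
The derivative of the function in~\eqref{e.KKT} is
$\theta(w_je^{\mu(1-b)}-1)$. Hence $w_j\ge1$ for $j\in M$. For $j\notin M$ we
have $b_j^*\le\eta$ by assumption, so $w_j\le e^{-\mu(1-b_j^*)}\le\eta$.
Also $\indP/\theta=L+\sum_j\Lambda(w_j)$. We must therefore show that every
policy satisfies
\begin{equation}\label{e.Lagrange}
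\sum_jw_j\sum_{n\ge1}r_n\frac{f_j(n)}n-L\le\sum_j\Lambda(w_j).
\end{equation}
Let $h$ be as in Lemma~\ref{l.entropy}, for this set $M$. We have
$L\ge H(X_1)\ge|D(\{1\})\cap M|+H(X_1|W_M)$, and so
$$L\ge\sum_{j\in M}f_j(1)+h(1).$$
For $j\in M$, the expression $w_j\sum_nr_nf_j(n)/n-f_j(1)$ is non-decreasing in
each $f_j(n)$. Setting all these probabilities equal to one bounds it by
$\Lambda(w_j)$. Writing $\sum'$ for a sum over $j\notin M$, we have
reduced~\eqref{e.Lagrange} to
\begin{equation}\label{e.Lagrange2}
{\sum}'\,w_j\sum_{n\ge1}r_n\frac{f_j(n)}n-h(1)\le{\sum}'\,\Lambda(w_j).
\end{equation}

{\em Step 2: recovery guaranteed by pairs.} Put $y_j:=1-f_j(1)$ and
$z_j:=\sqrt{1-f_j(2)}$. A pair of stations fails to recover $j$ only if both
its members fail, so $z_j\le y_j$. We also have
\begin{equation}\label{e.pairs}
f_j(n)\ge1-z_j^n,\qquad n\ge2.
\end{equation}
For even $n$, split the stations into independent pairs. For $n=3$, let
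$\chi_{il}:=\ind(j\notin D(\{i,l\}))$, a function of $(\varphi_i,\varphi_l)$.
The Loomis--Whitney inequality~\cite{LW}, which here is the Cauchy--Schwarz
inequality applied twice, gives
$$1-f_j(3)\le\Ex[\chi_{12}\chi_{13}\chi_{23}]
\le\bigl(\Ex[\chi_{12}^2]\bigr)^{3/2}=z_j^3.$$
For larger odd $n$, split the stations into one triple and pairs.

{\em Step 3: the cost of any further recovery.} Define
$$\Xi:=h(1)-{\sum}'\,\frac{(1-y_j)^2+1-z_j^2}2.$$
Apply~\eqref{e.groups} to two single stations and take expectations. This gives
$h(2)\le2h(1)-\sum'(1-y_j)^2$, that is,
$$h(2)-{\sum}'(1-z_j^2)\le2\,\Xi.$$
By~\eqref{e.cut} the left side is nonnegative, so $\Xi\ge0$. For even $n$,
applying~\eqref{e.groups} to $n/2$ disjoint pairs now yields
\begin{equation}\label{e.even}
h(n)\le n\,\Xi+{\sum}'(1-z_j^n).
\end{equation}
For odd $n\ge3$, inequalities~\eqref{e.g2} and~\eqref{e.pairs} give
$g_j(n)\ge1-y_j^n-n(1-y_j)z_j^{n-1}$. By~\eqref{e.Han} and~\eqref{e.even}, both
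taken at $n-1$,
$$(n-1)h(n)\le nh(n-1)-{\sum}'g_j(n)
\le n(n-1)\,\Xi+{\sum}'\bigl(n-1+y_j^n-ny_jz_j^{n-1}\bigr).$$
Observe that
$$y^n-nyz^{n-1}+(n-1)z^n=n(n-1)\int_z^y(y-u)u^{n-2}\,du.$$
Combining the even and odd cases with~\eqref{e.cut}, we obtain for all $n\ge3$
\begin{equation}\label{e.excess}
{\sum}'\,\frac{f_j(n)-1+z_j^n}n
\le\Xi+\ind(n\text{ odd})\,{\sum}'\int_{z_j}^{y_j}(y_j-u)u^{n-2}\,du.
\end{equation}

{\em Step 4: conclusion.} Every term on the left of~\eqref{e.excess} is
nonnegative by~\eqref{e.pairs}, and $w_j\le\eta$. Multiply~\eqref{e.excess} by
$\eta r_n$ and sum over $n\ge3$. Since $\Xi\ge0$ and
$\eta\sum_{n\ge3}r_n\le1$, we get
$${\sum}'\,w_j\sum_{n\ge3}r_n\frac{f_j(n)-1+z_j^n}n
\le\Xi+{\sum}'\int_{z_j}^{y_j}(y_j-u)k(u)\,du.$$
Substitute the definition of $\Xi$ and recall that $f_j(1)=1-y_j$ and
$f_j(2)=1-z_j^2$. The left side of~\eqref{e.Lagrange2} is then at most
$\sum'\Psi_{w_j}(y_j,z_j)$. By Lemma~\ref{l.analytic}, this is at most
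$\sum'\Lambda(w_j)$.
\end{IEEEproof}

\begin{remark}\label{r.separate}
Just above $\mu=1$, any gain requires mixing different contents. Suppose that
$\mu\le1.4$ and that each station stores a separate function of each content
$j$, of random entropy $\xi_j\in[0,1]$, with $\sum_j\xi_j\le L$. Content $j$
can be hit only if the values of $\xi_j$ at the covering stations sum to at
least one.

The covering stations with $\xi_j=1$ and those with $\xi_j<1$ form independent
Poisson samples. Let the second sample have size $N'$ and sum $\sigma$, and put
$m:=\Ex[\sigma]$. The event $\sigma\ge1$ requires $N'\ge2$, and
$\Ex[\sigma\ind(N'=1)]\ge me^{-\mu}$. Hence
$$\Pr\{\sigma\ge1\}\le\min\bigl((1-e^{-\mu})m,\ \Pr\{N\ge2\}\bigr)
\le\min(0.76\,m,\ 0.41)\le1-e^{-m}.$$
By concavity, the last inequality needs checking only at $m=41/76$, where
$1-e^{-m}>0.416$. The miss probability is therefore at least
$e^{-\mu\Pr\{\xi_j=1\}}e^{-m}=e^{-\mu\Ex[\xi_j]}$. Uncoded caching with
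$b_j=\Ex[\xi_j]$ does at least as well.
\end{remark}

\subsection{Hit Probability under the SIR Model}
We do not know whether the coverage distribution of this model is log-concave.
A renewal property takes the place of log-concavity. Write $p_n(\tau)$ for the
coverage probabilities at threshold $\tau$, and put
$$\calT:=\{\tau>0:2p_2(\tau)>p_1(\tau)\},\qquad\tau^*:=\sup\calT.$$
These depend only on the path-loss exponent $\beta$.

\begin{theorem}\label{t.SIR}
In the noiseless model of Section~\ref{sss.SIR}, the set $\calT$ contains all
sufficiently small $\tau$, and $0<\tau^*\le1$. If $\tau>\tau^*$, then
$\optP=\indP$ in every instance. If $\tau\in\calT$, then coding helps in the
Zipf instances of Theorem~\ref{t.general}(b). Thus $\tau^*$ is the supremum of
the thresholds at which coding helps in some instance.
\end{theorem}

\begin{IEEEproof}
Put $Z_n:=\sum_iS_i/S_n$ and $s:=1+1/\tau$. Then $N\ge n$ if and only if
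$Z_n<s$.

We recall the decomposition of $Z_n$ from~\cite{PY97}. Given $\Gamma_n$, the
ratios $S_i/S_n$ with $i<n$ are, up to ordering, i.i.d.\ Pareto variables with
tail $u^{-\alpha}$ for $u\ge1$. The ratios with $i>n$ form an independent
Poisson process on $(0,1)$ with intensity $\Gamma_n\alpha u^{-\alpha-1}du$.
Their sum is the value, at the independent time $\Gamma_n$, of a subordinator
with L\'evy measure $\alpha u^{-\alpha-1}du$ on $(0,1)$. Since $\Gamma_n$ is a
sum of $n$ i.i.d.\ exponential variables, this value is a sum of $n$ i.i.d.\
variables, each of mean $\alpha/(1-\alpha)$.

Thus $Z_n$ is distributed as one plus the sum of $n-1$ Pareto variables and $n$
of these integrable variables, all independent. In particular, $Z_{n+1}$ is
distributed as $Z_n+Y$, where $Y>0$ is independent of $Z_n$ and its
distribution does not depend on $n$.

For real $s$ and $n\ge1$, let $\pi_n(s):=\Pr\{Z_n<s\}-\Pr\{Z_{n+1}<s\}$. Then
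$\pi_n(1+1/\tau)=p_n(\tau)$, and $\pi_n(s)=0$ for $s\le1$. The decomposition
gives $\pi_{n+1}(s)=\Ex[\pi_n(s-Y)]$. Iterating with independent copies $Y_i$
of $Y$,
$$2\pi_{n+1}(s)-\pi_n(s)=\Ex\bigl[(2\pi_2-\pi_1)(s-Y_1-\cdots-Y_{n-1})\bigr].$$
If $\tau>\tau^*$, then $2\pi_2-\pi_1\le0$ on $(-\infty,1+1/\tau]$. Hence
$p_{n+1}(\tau)\le p_n(\tau)/2$ for all $n\ge1$, and Theorem~\ref{t.general}(a)
applies. If $\tau\in\calT$, then Theorem~\ref{t.general}(b) applies.

For $\tau\ge1$ we have $p_2(\tau)=0$, so $\tau^*\le1$. Finally, a sum of $n-1$
independent Pareto variables has tail $(n-1+o(1))s^{-\alpha}$ as $s\to\infty$.
Adding an integrable variable does not change this, because $\alpha<1$. So
$\pi_n(s)\sim s^{-\alpha}$ for every $n\ge1$. Therefore
$p_2(\tau)/p_1(\tau)\to1$ as $\tau\to0$, and $\calT$ contains all small $\tau$.
\end{IEEEproof}

\section{Conclusion}
\label{s.conclusion}
We have compared uncoded geographic caching with all codes that stations can
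choose in an i.i.d.\ manner, without knowledge of the geometry, under exact
recovery. In the Boolean model, coding helps in large scalings of an instance
precisely when some optimal caching probability lies strictly between the
extinction probability $\eta$ and one. The critical mean coverage is one, and
only codes that mix contents attain it. For log-concave coverage with $p_1>0$,
coding can help if and only if $2p_2>p_1$. The same inequality locates the
supremum of the SIR thresholds at which it can help. The gain never exceeds the
factor $e/(e-1)$.

Several questions remain. We have not determined the value of $\optP$ when
coding helps. For the SIR model we have not shown that $\calT$ is an interval,
and the renewal argument does not cover noise. It would also be interesting to
find the corresponding thresholds when stations may coordinate with their
neighbors.

\begin{thebibliography}{99}
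\bibitem{BG15} B.~B{\l}aszczyszyn and A.~Giovanidis, ``Optimal geographic
caching in cellular networks,'' in \emph{Proc. IEEE ICC}, 2015;
arXiv:1409.7626.

\bibitem{ABG17} K.~Avrachenkov, X.~Bai, and J.~Goseling, ``Optimization of
caching devices with geometric constraints,'' arXiv:1602.03635, 2016.

\bibitem{EB17} J.~Elias and B.~B{\l}aszczyszyn, ``Optimal geographic caching in
cellular networks with linear content coding,'' arXiv:1704.08625, 2017.

\bibitem{AAG13} E.~Altman, K.~Avrachenkov, and J.~Goseling, ``Coding for caches
in the plane,'' arXiv:1309.0604, 2013.

\bibitem{Femto} K.~Shanmugam, N.~Golrezaei, A.~G. Dimakis, A.~F. Molisch, and
G.~Caire, ``FemtoCaching: Wireless content delivery through distributed caching
helpers,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~12, 2013.

\bibitem{BGL15} V.~Bioglio, F.~Gabry, and I.~Land, ``Optimizing MDS codes for
caching at the edge,'' arXiv:1508.05753, 2015.

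\bibitem{XT17} X.~Xu and M.~Tao, ``Modeling, analysis, and optimization of
coded caching in small-cell networks,'' arXiv:1703.10558, 2017.

\bibitem{MMA20} D.~Malak, M.~M\'edard, and J.~G. Andrews, ``Spatial
concentration of caching in wireless heterogeneous networks,''
arXiv:2006.11283, 2020.

\bibitem{PET} A.~Albanese, J.~Bl\"omer, J.~Edmonds, M.~Luby, and M.~Sudan,
``Priority encoding transmission,'' \emph{IEEE Trans. Inf. Theory}, vol.~42,
no.~6, 1996.

\bibitem{YZ99} R.~W. Yeung and Z.~Zhang, ``On symmetrical multilevel diversity
coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~2, 1999.

\bibitem{Han} T.~S. Han, ``Nonnegative entropy measures of multivariate
symmetric correlations,'' \emph{Information and Control}, vol.~36, no.~2, 1978.

\bibitem{Growth} A.~Kamra, V.~Misra, J.~Feldman, and D.~Rubenstein, ``Growth
codes: Maximizing sensor network data persistence,'' in \emph{Proc. ACM
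SIGCOMM}, 2006.

\bibitem{Sanghavi} S.~Sanghavi, ``Intermediate performance of rateless codes,''
arXiv:cs/0612075, 2006.

\bibitem{HBY26} C.~Hofmeister, R.~Bitar, and E.~Yaakobi, ``Random access
expectation in DNA data storage: Asymptotic analysis through fountain codes,''
arXiv:2605.10919, 2026.

\bibitem{BEG26} D.~Bar-Lev, O.~Elishco, and R.~Gabrys, ``A $\pi/4$ lower bound
for random access in symmetric linear ensembles under optimal decoding,''
arXiv:2610.38446, 2026.

\bibitem{Wyner} A.~D. Wyner, ``Recent results in the Shannon theory,''
\emph{IEEE Trans. Inf. Theory}, vol.~20, no.~1, 1974.

\bibitem{KB14} H.~P. Keeler and B.~B{\l}aszczyszyn, ``SINR in wireless networks
and the two-parameter Poisson--Dirichlet process,'' \emph{IEEE Wireless Commun.
Lett.}, vol.~3, no.~5, 2014.

\bibitem{PY97} J.~Pitman and M.~Yor, ``The two-parameter Poisson--Dirichlet
distribution derived from a stable subordinator,'' \emph{Ann. Probab.},
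vol.~25, no.~2, 1997.

\bibitem{LW} L.~H. Loomis and H.~Whitney, ``An inequality related to the
isoperimetric inequality,'' \emph{Bull. Amer. Math. Soc.}, vol.~55, 1949.
\end{thebibliography}

\end{document}
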